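\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon_T}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sg}{\mathsf s}

\title{Adaptive supremum-norm concentration of variational Bayes posteriors for Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interaction functions of a Hawkes process describe at which lags an event excites or inhibits later events. Existing guarantees for Bayesian and variational Bayes estimation of these functions control integrated errors, and therefore do not exclude a large error on a short range of lags. In this work, we prove that variational posterior distributions in nonlinear multivariate Hawkes models concentrate in supremum norm. With a spike-and-slab prior on piecewise polynomials, the rate is $(\log T/T)^{\beta/(2\beta+1)}$, adaptively in the H\"older smoothness $\beta$ and with no lower restriction on $\beta>0$. We show that this rate is minimax, including the logarithm. The result applies to the augmented mean-field approximation used in the sigmoid model, to block mean-field families, and to the exact posterior. It replaces the $L_1$-balls of Sulem, Rivoirard and Rousseau by supremum-norm balls of smaller radius, at the price of a structured prior and a smoothness condition on the link. We also prove that their adaptive regular histogram prior misses the minimax supremum-norm rate by a power of $T$.
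\end{abstract}

\section{Introduction}

Event data in neuroscience, finance or seismology often show excitation and inhibition between several types of events. The nonlinear multivariate Hawkes process (Hawkes, 1971; Br\'emaud and Massouli\'e, 1996) is a standard model for such data. It is a point process $N=(N^1,\dots,N^K)$, without simultaneous jumps, whose conditional intensities are
\begin{equation}\label{eq:model}
\lambda^k_t(f)=\phi_k\big(\tl^k_t(f)\big),\qquad
\tl_t^k(f)=\nu_k+\sum_{l=1}^K\int_{[t-A,t)}h_{lk}(t-s)\,dN^l_s .
\end{equation}
The link functions $\phi_k$ and the memory $A$ are known. The parameter $f=(\nu,h)$ is estimated from an observation of $N$ on $[-A,T]$. Many features of interest of an interaction function $h_{lk}$ are local: a refractory period, a delayed peak, a change of sign. To trust these features in an estimate, one needs a bound in supremum norm.

The available theory uses weaker losses. For linear processes, Reynaud-Bouret and Schbath (2010) and Hansen et al.\ (2015) study penalised estimators in $L_2$, and Donnet et al.\ (2020) obtain posterior concentration in $L_1$. Sulem et al.\ (2024) extend the latter to nonlinear links. Our starting point is the main theorem of Sulem et al.\ (2022, Section 4.1). Under a prior mass, an entropy and a variational class condition at rate $\e$, it states that the variational posterior $\hat Q$ satisfies
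\begin{equation}\label{eq:old}
\E_0\big[\hat Q(\|f-f_0\|_1>M_T\sqrt{\kappa_T}\,\e)\big]\to0\qquad\text{for all }M_T\to\infty,
\end{equation}
where $\kappa_T\asymp\log T$ for the sigmoid and softplus links. Later work on the exact posterior covers high-dimensional linear processes (Rousseau et al., 2025) and spatio-temporal processes (Miscouridou and Sulem, 2026). Duverger and Rousseau (2026) obtain $L_2$ concentration and a semiparametric Bernstein--von Mises theorem for linear processes. We know of no minimax supremum-norm concentration result for an exact or variational posterior in a Hawkes model.

For exact posteriors in regression and density estimation, such results are due to Gin\'e and Nickl (2011), Castillo (2014), Hoffmann et al.\ (2015), Yoo et al.\ (2017) and Naulet (2022), among others. Low smoothness is a known difficulty without conjugacy; for instance, the adaptive rates of Naulet (2022) lose a logarithm when $\beta\le1/2$. Variational posteriors raise a second difficulty. The usual way to pass from the posterior to its approximation (Zhang and Gao, 2020; Ray and Szab\'o, 2022) needs the posterior mass outside the ball to be exponentially small in $T\e^2$. For supremum-norm balls of minimax radius, this mass is only polynomially small, already in white noise (Hoffmann et al., 2015).

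In this work, we study the variational objective directly, and make the following contributions.
\begin{itemize}
\item We prove a general supremum-norm concentration theorem for variational posteriors (Theorem~\ref{thm:main}). The radius is a constant multiple of $\e$, without the factors $M_T$ and $\sqrt{\kappa_T}$ of \eqref{eq:old}.
\item We verify its conditions for the exact posterior, for block mean-field families, and for the augmented mean-field family of Sulem et al.\ (2022), with model selection or model averaging. All of them adapt to the smoothness at the rate $(\log T/T)^{\beta/(2\beta+1)}$, however small $\beta$ is (Corollary~\ref{cor:holder}).
\item We show that no estimator has a faster rate, and that selecting the number of bins of a regular histogram cannot do better than $T^{-\beta/(2\beta+2)}$ (Proposition~\ref{prop:lower}).
\end{itemize}

\paragraph{Outline} Section~\ref{sec:setup} describes the model, the prior and the variational families. Section~\ref{sec:main} contains the results and Section~\ref{sec:disc} their limitations. Appendix~\ref{app:aug} treats the data augmentation in the sigmoid model, and the proofs are in Appendix~\ref{app:proofs}.

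\paragraph{Notations.} We write $[K]=\{1,\dots,K\}$, $|\cdot|$ for cardinality or Lebesgue measure, $\triangle$ for the symmetric difference and $KL$ for the Kullback--Leibler divergence. For a set of times $D$, $N(D)$ counts the events of all types in $D$. The norm $\|f\|_\infty$ is the largest of the $|\nu_k|$ and $\sup|h_{lk}|$. The class $\mathcal H(\beta,L_0)$ contains the functions on $(0,A]$ bounded by $L_0$ whose derivative of order $\lceil\beta\rceil-1$ is H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L_0$.

\section{Bayesian nonparametric inference with local priors}\label{sec:setup}

\subsection{The model and the prior distribution}

The dimension $K$ is fixed, and $N$ is the stationary process with parameter $f_0=(\nu^0,h^0)$ and law $\P_0$.

\begin{assumption}\label{ass}
There are constants $L,L_0,L_1>0$ and $\varepsilon\in(0,1]$ such that $\|f_0\|_\infty\le L_0$ and the following hold for all $k$.
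\begin{itemize}
\item[(i)] The link $\phi_k$ is positive, non-decreasing and $L$-Lipschitz, and $\log\phi_k$ is $L_1$-Lipschitz. Either all links are bounded, or there are bounded functions $\bar h_{lk}\ge L\max(h^0_{lk},0)$ on $(0,A]$ such that the matrix $(\|\bar h_{lk}\|_1)_{l,k}$ has spectral radius less than one.
\item[(ii)] If $z=\nu_k^0$ or $z=\nu_k^0+h^0_{lk}(x)$, then $|\phi_k(z+y)-\phi_k(z)|\ge|y|/L_1$ for $|y|\le\varepsilon$.
\item[(iii)] If $z=\nu_k^0+\sum_{i=1}^nh^0_{l_ik}(x_i)$ with $n\ge0$, then $\phi_k$ and $\log\phi_k$ have $L_1$-Lipschitz derivatives on $[z-\varepsilon,z+\varepsilon]$.
\end{itemize}
\end{assumption}

Parts (i) and (ii) follow from the hypotheses of \eqref{eq:old}, and (i) ensures that the stationary version exists and is unique (Sulem et al., 2024, Lemma 2.1). Part (iii) is additional. It always holds for the sigmoid and softplus links. It also holds for linear processes, written with the link $\max(x,c)$ for some $0<c<\min_k\nu_k^0$.

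The log-likelihood is a sum over $k$ of terms that depend only on $f_k=(\nu_k,(h_{lk})_l)$. We use priors and variational families that factorise over $k$. From now on we therefore fix $k$ and drop it from the notation; statements on the whole parameter follow by a union bound. Thus $f=(\nu,h)$, where $\nu\in\R$ and $h$ is a function on the lag space $\X=[K]\times(0,A]$, and
\[
L_T(f)=\int_0^T\log\phi(\tl_t(f))\,dN^k_t-\int_0^T\phi(\tl_t(f))\,dt .
\]

Let $j_T$ satisfy $T/(8K)<2^{j_T}\le T/(4K)$. Let $\mathcal D$ be the set of \emph{dyadic intervals} $\{l\}\times(iA2^{-j},(i+1)A2^{-j}]\subset\X$ with $0\le j\le j_T$, so that $|\mathcal D|\le T$. Fix a degree $d\ge0$. The \emph{nodes} of $a\in\mathcal D$ are the right endpoints of its $d+1$ equal parts. For $\theta\in\R^{d+1}$, let $p_{a,\theta}$ be the polynomial of degree at most $d$ with values $\theta$ at these nodes. There is $\Gamma=\Gamma(d)\geq 1$ such that $\sup_a|p_{a,\theta}|\le\Gamma\max_i|\theta_i|$.

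A \emph{model} is a set $S\subset\mathcal D$, whose elements we call \emph{atoms}. Its parameters are the \emph{blocks} $\nu$ and $\theta_a\in\R^{d+1}$, $a\in S$. They define
\[
h(x)=p_{a,\theta_a}(x),\quad\text{where $a$ is the smallest atom containing $x$,}
\]
and $h(x)=0$ if no atom contains $x$. For $d=0$, $h$ is a histogram on a partition into dyadic intervals with holes, a device familiar in nonlinear approximation (Cohen et al., 1999). The prior on models is
\begin{equation}\label{eq:prior}
\pi(S)\propto T^{-\kappa|S|},\qquad\text{with a constant }\kappa\ge250(d+1).
\end{equation}
Given $S$, the scalar coordinates are independent, with joint law $\Pi_S$. We call their laws the \emph{slabs}. A slab may depend on the coordinate and on $T$, but not on $S$.

\subsection{Variational Bayes approximations}

For each $S$, let $\V^S$ be a family of distributions on the blocks of $S$, with finite second moments. For $Q\in\V^S$, let $Q_t$ be the law of $\tl_t(f)$ when $f\sim Q$. We consider evidence lower bounds of the form
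\begin{equation}\label{eq:elbo}
\begin{split}
\ELBO(Q)&=\ell(Q)-KL(Q\|\Pi_S)+\log\pi(S),\\
\ell(Q)&=\E_QL_T(f)-\int_0^TG_1(Q_t)\,dN_t^k-\int_0^TG_2(Q_t)\,dt,
\end{split}
\end{equation}
where the measurable functionals $G_i$ satisfy $0\le G_i(P)\le C_G\mathrm{Var}(P)$ for all laws $P$ on $\R$. The choice $G_1=G_2=0$ is ordinary variational inference. Appendix~\ref{app:aug} shows that the augmented mean-field method is also of this form.

Let $\hat Q_S$ maximise the ELBO over $\V^S$; as usual, maximisers are assumed to exist. The \emph{model-selection} posterior (Zhang and Gao, 2020) and the \emph{model-averaging} posterior (Ohn and Lin, 2024) are
\[
\hat Q_{MS}=\hat Q_{\hat S},\quad \hat S\in\arg\max_S\hat\gamma_S,\qquad
\hat Q_{AV}=\sum_S\hat\gamma_S\hat Q_S,\qquad\text{where }\hat\gamma_S=\frac{e^{\ELBO(\hat Q_S)}}{\sum_{S'}e^{\ELBO(\hat Q_{S'})}}.
\]

We measure the accuracy of a distribution $Q$ by
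\[
\sigma_\nu^2=\E_Q(\nu-\nu^0)^2,\qquad\sigma(x)^2=\E_Q(h(x)-h^0(x))^2,\qquad
\err(Q)=\sigma_\nu\vee\sup_{x\in\X}\sigma(x).
\]
Given a constant $c_V>0$, we call $Q$ \emph{regular} if $\E_Q[1\wedge Z^2]\ge c_V(1\wedge\E_QZ^2)$ for $Z=\nu-\nu^0$ and for all $Z=h(x)-h^0(x)$.

\section{Concentration properties of the variational posteriors}\label{sec:main}

\subsection{Concentration rates in supremum norm}

Let $\e$ satisfy $\sqrt{\log T/T}\le\e\le T^{-\gamma}$ for some $\gamma>0$. Let $b_T$ be the largest length $A2^{-j}$, $j\ge0$, with $Tb_T\e^2\le\log T$. Then $Tb_T\e^2\ge\min(A,1/2)\log T$. Let $S_T$ be the model formed by all dyadic intervals of length $b_T$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and that the following conditions hold for large $T$.

\smallskip
\noindent\textbf{(B0)} On each interval of $S_T$, $h^0$ is uniformly within $\e$ of a polynomial of degree at most $d$.

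\smallskip
\noindent\textbf{(B1)} Each slab $\varpi$ satisfies $\int e^{|x|/T}d\varpi(x)\le e$. For each $|y|\le L_0$ there is a law $q_y$ with $\int(x-y)^2dq_y(x)\le1/T$ and $KL(q_y\|\varpi)\le2\log T$.

\smallskip
\noindent\textbf{(B2)} The family $\V^\emptyset$ contains the laws $q_y$ for $\nu$. The collection $(\V^S)_S$ is stable under integrating out an atom, and under adding an atom whose coordinates have laws of the form $q_y$ and are independent of each other and of the other blocks.

\smallskip
\noindent\textbf{(B3)} Every $\hat Q_S$ is regular.

\smallskip
Let $\hat Q$ be $\hat Q_{MS}$ or $\hat Q_{AV}$. Then there is a constant $M$ such that, with $\P_0$-probability tending to one,
\begin{equation}\label{eq:main-a}
\hat Q\big(S:\ \err(\hat Q_S)>M\e\big)\le T^{-2}.
\end{equation}
Suppose in addition that the following holds.

\smallskip
\noindent\textbf{(B4)} For every $S$ and every half-space $H$ involving a single block with $\hat Q_S(H)>0$, the law $\hat Q_S(\cdot|H)$ is regular, belongs to $\V^S$, and has ELBO at least $\ELBO(\hat Q_S)+\log\hat Q_S(H)$.

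\smallskip
Then, with $\P_0$-probability tending to one,
\begin{equation}\label{eq:main-b}
\hat Q\big(\|f-f_0\|_\infty>M\e\big)\le T^{-1}.
\end{equation}
Both conclusions also hold for the fixed-model posterior $\hat Q=\hat Q_{S_T}$. They are uniform over all $f_0$ satisfying the hypotheses with the same constants and the same $\bar h$.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. We make three comments.

Firstly, \eqref{eq:main-b} implies $\E_0[\hat Q(\|f-f_0\|_\infty>M\e)]\to0$, to be compared with \eqref{eq:old}. Without (B4), Chebyshev's inequality and \eqref{eq:main-a} still show that the pointwise median $\hat f$ of $\hat Q$ satisfies $\|\hat f-f_0\|_\infty\le2M\e$. For $\hat Q_{MS}$, the same holds for the mean.

Secondly, neither the prior \eqref{eq:prior} nor the threshold on $\kappa$ depends on $\e$, on the link or on $f_0$. We also only need $T\e^2\ge\log T$, whereas \eqref{eq:old} requires $T\e^2\gtrsim\log^3T$.

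Thirdly, the proof shows that a distribution which is inaccurate somewhere can be repaired locally so that its ELBO increases (Proposition~\ref{prop:repair}). For exact posteriors, comparing each bad part of the parameter space with a better one goes back to Hoffmann et al.\ (2015), and Naulet (2022) organises this comparison by the set of bad coordinates. The new obstacle is that errors at different lags enter the same intensity and may compensate. We control this interaction by a discrepancy estimate, similar to those for sparse random graphs (Feige and Ofek, 2005). We then compare the bad sets at finitely many error levels, in the spirit of De Giorgi's iteration. No preliminary supremum-norm consistency is needed, which is why all $\beta>0$ are covered.

\subsection{Applications to variational classes of interest}

Below, \emph{Gaussian slabs} have bounded means and standard deviations in $[c,T/2]$ for some $c>0$. \emph{Uniform slabs} are uniform on a fixed interval containing $[-L_0-1,L_0+1]$.

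\begin{proposition}\label{prop:examples}
Conditions (B1)--(B4) hold in each of the following cases.
\begin{itemize}
\item[(1)] \textbf{Exact posterior.} The slabs are uniform, $G_1=G_2=0$, and $\V^S$ is unrestricted. Here $\hat Q_{AV}$ is the posterior distribution.
\item[(2)] \textbf{Block mean-field family.} The slabs are uniform, $G_1=G_2=0$, and $\V^S$ consists of the laws with independent blocks.
\item[(3)] \textbf{Augmented mean-field family.} The link is a sigmoid, the slabs are Gaussian, and $\hat Q_S$ is the parameter factor of the augmented mean-field approximation in model $S$ (Appendix~\ref{app:aug}).
\end{itemize}
If the slabs are Gaussian, $G_1=G_2=0$, and $\V^S$ consists of the Gaussian laws with full (or diagonal) covariance, then (B1)--(B3) hold. Under Assumption~\ref{ass} and (B0), \eqref{eq:main-b} then holds with radius $M\sqrt{\log T}\,\e$.
\end{proposition}

With $d=0$ and the fixed model $S_T$, case (3) includes the Gaussian histogram prior and the variational posterior targeted by Algorithm~1 of Sulem et al.\ (2022). With the prior \eqref{eq:prior}, we obtain adaptation. Let
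\[
r_T=(\log T/T)^{\beta/(2\beta+1)}.
\]

\begin{corollary}\label{cor:holder}
Suppose that Assumption~\ref{ass} holds and that $h^0_{lk}\in\mathcal H(\beta,L_0)$ for all $l,k$, with an unknown $\beta\in(0,d+1]$. In cases (1)--(3), both $\hat Q_{MS}$ and $\hat Q_{AV}$ satisfy, for some constant $M$,
\[
\E_0\big[\hat Q(\|f-f_0\|_\infty>Mr_T)\big]\to0 .
\]
If instead $h^0$ is a piecewise polynomial of degree at most $d$ on a fixed dyadic partition, this holds with $\sqrt{\log T/T}$ in place of $r_T$.
\end{corollary}

\begin{proof}
Take $\e=(1\vee L_0)r_T$. Then $b_T\le r_T^{1/\beta}$, and Taylor's formula gives (B0). In the second case take $\e=C\sqrt{\log T/T}$, with $C$ so large that $S_T$ refines the partition.
\end{proof}

For comparison, with the sigmoid link, their histogram prior and $\beta<1$, Sulem et al.\ (2022) obtain the radius $M_T\sqrt{\log T}\,r_T$ in $L_1$.

\subsection{Lower bounds}

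Let the links be sigmoid or softplus functions and let $L_0\ge1$. Let $\mathcal C_\beta$ be the set of full parameters with $\nu_k=1$, $h_{lk}\le0$ and $h_{lk}\in\mathcal H(\beta,L_0)$ for all $l,k$. Corollary~\ref{cor:holder} holds uniformly on $\mathcal C_\beta$, with $\bar h=0$. Lower bounds on $\mathcal C_\beta$ also apply to every larger class.

\begin{proposition}\label{prop:lower}
(i) There is $c>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\hat f}\ \sup_{f_0\in\mathcal C_\beta}\P_0\big(\|\hat f-f_0\|_\infty>c\,r_T\big)>0,
\]
where the infimum is over all estimators.

(ii) Let $K=1$ with a sigmoid link. Consider a prior, independent of $T$, under which $h$ is a histogram with $J$ equal bins, $J$ has a finite exponential moment and equals $1$ with positive probability, and $\nu$ and the heights are independent non-degenerate Gaussians given $J$. Let $\hat Q$ be the exact posterior, or the augmented mean-field posterior with selection of, or averaging over, $J$. Then for every positive $\delta_T=o(T^{-\beta/(2\beta+2)})$,
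\[
\inf_{f_0\in\mathcal C_\beta}\E_0\big[\hat Q(\|f-f_0\|_\infty\le\delta_T)\big]\to0 .
\]
\end{proposition}

The prior in (ii) is the leading example for \eqref{eq:old}. Hence the conditions behind \eqref{eq:old} cannot give the minimax supremum-norm rate on their own. A related failure of priors with a single global resolution is shown in regression by Ro\v ckov\'a and Rousseau (2021).

\section{Discussion}\label{sec:disc}

We have shown that variational posteriors can recover the interaction functions of a nonlinear Hawkes process uniformly over all lags, adaptively and at the exact minimax rate.

Theorem~\ref{thm:main} strengthens the conclusion of \eqref{eq:old} but does not contain it. It needs a structured prior, and Assumption~\ref{ass}(iii) excludes links with a kink that the true linear intensity can approach. For plain Gaussian families, the pointwise median is minimax, but our radius for the whole distribution has an extra factor $\sqrt{\log T}$. The dimension $K$ is fixed.

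Like \eqref{eq:old}, the theorem concerns global maximisers of the ELBO. We make no claim on the cost of searching over models, and the threshold on $\kappa$ is far from optimised. The coverage of variational credible bands is not addressed here.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

P.~Br\'emaud and L.~Massouli\'e (1996). Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24.

I.~Castillo (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.} 42.

A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu (1999). Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121.

C.~Donner and M.~Opper (2018). Efficient Bayesian inference of sigmoidal Gaussian Cox processes. \emph{J. Mach. Learn. Res.} 19.

S.~Donnet, V.~Rivoirard and J.~Rousseau (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. \emph{Ann. Statist.} 48.

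D.~Durante and T.~Rigon (2019). Conditionally conjugate mean-field variational Bayes for logistic models. \emph{Statist. Sci.} 34.

M.~Duverger and J.~Rousseau (2026). The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

U.~Feige and E.~Ofek (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27.

E.~Gin\'e and R.~Nickl (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Ann. Statist.} 39.

N.~R. Hansen, P.~Reynaud-Bouret and V.~Rivoirard (2015). Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} 21.

A.~G. Hawkes (1971). Point spectra of some mutually exciting point processes. \emph{J. R. Stat. Soc. B} 33.

A.~G. Hawkes and D.~Oakes (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11.

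M.~Hoffmann, J.~Rousseau and J.~Schmidt-Hieber (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} 43.

N.~Malem-Shinitski, C.~Ojeda and M.~Opper (2021). Nonlinear Hawkes process with Gaussian process self effects. Preprint.

X.~Miscouridou and D.~Sulem (2026). Posterior concentration in spatio-temporal Hawkes processes. arXiv:2601.03719.

Z.~Naulet (2022). Adaptive Bayesian density estimation in sup-norm. \emph{Bernoulli} 28. arXiv:1805.05816.

I.~Ohn and L.~Lin (2024). Adaptive variational Bayes: optimality, computation and applications. \emph{Ann. Statist.} 52.

N.~G. Polson, J.~G. Scott and J.~Windle (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{J. Amer. Statist. Assoc.} 108.

K.~Ray and B.~Szab\'o (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{J. Amer. Statist. Assoc.} 117.

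P.~Reynaud-Bouret and S.~Schbath (2010). Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38.

V.~Ro\v ckov\'a and J.~Rousseau (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.

J.~Rousseau, V.~Rivoirard and D.~Sulem (2025). Estimation in linear high dimensional Hawkes processes: a Bayesian approach. arXiv:2510.24182.

D.~Sulem, V.~Rivoirard and J.~Rousseau (2022). Scalable and adaptive variational Bayes methods for Hawkes processes. arXiv:2212.00293.

D.~Sulem, V.~Rivoirard and J.~Rousseau (2024). Bayesian estimation of nonlinear Hawkes processes. \emph{Bernoulli} 30. arXiv:2103.17164.

W.~W. Yoo, V.~Rivoirard and J.~Rousseau (2017). Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909.

F.~Zhang and C.~Gao (2020). Convergence rates of variational posterior distributions. \emph{Ann. Statist.} 48.

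F.~Zhou, Q.~Kong, Z.~Deng, J.~Kan, Y.~Zhang, C.~Feng and J.~Zhu (2022). Efficient inference for dynamic flexible interactions of neural populations. \emph{J. Mach. Learn. Res.} 23.
\par\endgroup

\appendix

\section{The augmented mean-field family in the sigmoid model}\label{app:aug}

Let $\phi(x)=\vartheta\,\sg(\alpha(x-\eta))$ with $\sg(y)=e^{y/2}/(2\cosh(y/2))$, and put $y_t=\alpha(\tl_t(f)-\eta)$. We recall the augmentation of Donner and Opper (2018), used for Hawkes processes by Malem-Shinitski et al.\ (2021), Zhou et al.\ (2022) and Sulem et al.\ (2022).

A variable $\omega$ with the P\'olya--Gamma law $PG$ satisfies $\E e^{-\omega c^2/2}=1/\cosh(c/2)$ (Polson et al., 2013). The latent variable $z$ has the following prior $\P_A$. Each event $T_i$ of $N^k$ in $[0,T]$ receives an independent mark $\omega_i\sim PG$, and $\bar Z$ is an independent Poisson process on $[0,T]\times\R_+$ with intensity $\vartheta\,dt\otimes PG$. With $\chi(\omega,y)=-\omega y^2/2+y/2-\log2$, the augmented log-likelihood is
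\[
L_T^A(f,z)=\sum_i\big[\log\vartheta+\chi(\omega_i,y_{T_i})\big]+\sum_{(t,\omega)\in\bar Z}\chi(\omega,-y_t).
\]
It satisfies $\int e^{L_T^A}d\P_A=e^{L_T}$. The augmented mean-field approximation in model $S$ is the product law $\hat Q_S\otimes\hat Q_z$ that maximises
\[
\mathcal L(Q,Q_z)=\E_{Q\otimes Q_z}L_T^A-KL(Q_z\|\P_A)-KL(Q\|\Pi_S)+\log\pi(S).
\]
The next lemma uses the link between this augmentation and the Jaakkola--Jordan bound, noted for logistic regression by Durante and Rigon (2019).

\begin{lemma}\label{lem:aug}
The function $\ELBO(Q)=\sup_{Q_z}\mathcal L(Q,Q_z)$ has the form \eqref{eq:elbo}. With Gaussian slabs, $\hat Q_S$ is Gaussian, and $\ELBO(Q)\ge\ELBO(\hat Q_S)-KL(Q\|\hat Q_S)$ for all $Q$ in model $S$.
\end{lemma}

\begin{proof}
For a random variable $y$ with mean $m$ and variance $v$, put $\underline\sg(y)=e^{m/2}/(2\cosh(\sqrt{m^2+v}/2))$. By the Gibbs variational formula and Campbell's formula,
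\[
\sup_{Q_z}\big\{\E L_T^A-KL(Q_z\|\P_A)\big\}=\log\int e^{\E_QL_T^A}d\P_A
=\int_0^T\log(\vartheta\,\underline\sg(y_t))\,dN^k_t+\vartheta\int_0^T(\underline\sg(-y_t)-1)\,dt .
\]
Since $\sg(y)=1-\sg(-y)$, this is $\ell(Q)$ with
\[
G_1=\E\log\sg(y)-\log\underline\sg(y),\qquad G_2=\vartheta\big(\E\,\sg(-y)-\underline\sg(-y)\big).
\]
The function $w\mapsto\log\cosh(\sqrt w/2)$ is concave with derivative at most $1/8$, and $\log\sg$ is concave. Jensen's inequality therefore gives
\[
\log\sg(m)-v/8\le\log\underline\sg(y)\le\E\log\sg(y)\le\log\sg(m),
\]
so $0\le G_1\le v/8$. Applied to $-y$, the same inequalities give $\sg(-m)-v/8\le\underline\sg(-y)\le\E\,\sg(-y)$. Also $\E\,\sg(-y)\le\sg(-m)+v/8$, because $|\sg''|\le1/4$. Hence $0\le G_2\le\vartheta v/4$.

Finally, $\hat Q_S$ maximises $\mathcal L(\cdot,\hat Q_z)$, so $d\hat Q_S\propto\exp(\E_{\hat Q_z}L_T^A)\,d\Pi_S$. The exponent is a concave quadratic, so $\hat Q_S$ is Gaussian. Moreover $\ELBO(Q)\ge\mathcal L(Q,\hat Q_z)=\ELBO(\hat Q_S)-KL(Q\|\hat Q_S)$.
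\end{proof}

\section{Proofs}\label{app:proofs}

Throughout, $T$ is large. The constants $c,C$ may change from line to line. They depend only on $K,A,d,\kappa$, the links, $\bar h$ and the constants in the hypotheses. In particular they do not depend on the quantities $R$ and $u$ introduced below.

\subsection{Technical lemmas}

A \emph{grid interval} is an interval of $\X$ that is a union of dyadic intervals of the finest level. There are at most $T^2$ grid intervals, and at most $T/4$ of them can be disjoint. Put
\[
Y_t=1+N([t-A,t)),\qquad d\mu=dN^k_t+dt\ \text{ on }[0,T],\qquad v_T=\log^5T,\qquad Z_t=\tl_t(f_0).
\]
For $B\subset\X$, let $W(B)$ be the set of $t\in[0,T]$ such that $(l,t-s)\in B$ for some event $s$ of some $N^l$. These are the times at which the values of $h$ on $B$ affect the intensity. For $g=(g_\nu,g_h)$, put
\begin{gather*}
\Lambda(g)=L_T(f_0+g)-L_T(f_0),\qquad\Delta(g,g')=\Lambda(g+g')-\Lambda(g)-\Lambda(g'),\\
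\rho(g)=1\wedge g_\nu^2+\int_\X1\wedge g_h^2,\qquad
D_T(g)=\int_0^T\Big(\sqrt{\phi(Z_t+\tl_t(g))}-\sqrt{\phi(Z_t)}\Big)^2dt .
\end{gather*}

Part (c) of the next lemma relies on isolated events, as do the $L_1$ arguments of Donnet et al.\ (2020) and Sulem et al.\ (2024).

\begin{lemma}\label{lem:event}
With probability tending to one, the following statements hold simultaneously.
\begin{itemize}
\item[(a)] $\int Y_t^2d\mu\le CT$, and $\int_{W(J)}Y_t^4d\mu\le C(T|J|+v_T)$ for every grid interval $J$.
\item[(b)] Let $B$ and $B'$ be formed by splitting a family of $n\geq 1$ disjoint grid intervals into two groups. Then for every integer $1\le R\le\log T$,
\[
\mu\big(W(B)\cap W(B')\cap\{Y\le R\}\big)\le CR\,(T|B||B'|+nv_T).
\]
\item[(c)] $D_T(g)\ge c_0T\rho(g)$ for all $g$, where $c_0>0$ is a constant.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Domination.} If the links are bounded, let $\bar N$ be Poisson with rates $\sup\phi_l$. Otherwise let $\bar N$ be the stationary linear Hawkes process with background rates $\phi_l(L_0)$ and interaction functions $\bar h$. It is a Poisson cluster process (Hawkes and Oakes, 1974), so it is mixing and is empty on any bounded interval with positive probability. Its count on a bounded interval has a finite exponential moment (Hansen et al., 2015, Proposition 2).

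Construct $\bar N$ by thinning Poisson random measures, as in Br\'emaud and Massouli\'e (1996). It has gaps longer than $A$ arbitrarily far in the past. Start the dynamics \eqref{eq:model} from an empty past in such a gap, using the same random measures. By Assumption~\ref{ass}(i) and induction over the events, the resulting process is contained in $\bar N$. It is therefore empty in all later gaps, so the constructions from different gaps agree and define the stationary version. We may thus assume $N\subset\bar N$.

Let $\xi_i=1+\bar N([(i-1)A,(i+2)A])$ for $-1\le i\le T/A$. By the exponential moment and the ergodic theorem, $\max_i\xi_i\le C\log T$ and $\sum_i\xi_i^6\le CT$ with probability tending to one. For an event $s\in[iA,(i+1)A)$, the quantity $\bar Y_s=\sup_{t\in[s,s+A]}Y_t$ is at most $\xi_i$. Hence
\begin{equation}\label{eq:Y}
\sup_{t\le T}Y_t\le C\log T,\qquad\int Y_t^2d\mu\le CT,\qquad\sum_{s\in N\cap[-A,T]}\bar Y_s^5\le CT .
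\end{equation}

All true intensities are at most $CY_t$. For a counting process $N'$ with intensity $\lambda'$ and a predictable process $0\le H_t\le\bar H$, the exponential supermartingale and the bound $e^y-1\le2y$ on $[0,1]$ give
\begin{equation}\label{eq:bern}
\P_0\Big(\int_0^TH_t\,dN'_t>2\int_0^TH_t\lambda'_t\,dt+\bar Hx\Big)\le e^{-x}.
\end{equation}
When applying \eqref{eq:bern}, we multiply $H_t$ by $\one\{Y_t\le C\log T\}$. This changes nothing on the event \eqref{eq:Y}.

\emph{Proof of (a).} We have $\int_{W(J)}Y_t^5dt\le|J|\sum_s\bar Y_s^5\le CT|J|$. Apply \eqref{eq:bern} with $H_t=Y_t^4\one_{W(J)}(t)$ and $x=3\log T$, and take a union bound over $J$.

\emph{Proof of (b).} We first show that for all intervals $D\subset[-A,A]$,
\begin{equation}\label{eq:pairs}
\#\{(s,s'):\ s\ne s'\text{ events in }[-A,T],\ s-s'\in D\}\le C(T|D|+\log^2T).
\end{equation}
By symmetry, and by enlarging $D$ by $O(1/T)$, we may assume that $D\subset(0,A]$ has its endpoints on the finest grid. Pairs with $s\le0$ number at most $C\log^2T$. The other pairs number $\int_0^TH_s\,dN_s$, where $H_s\le Y_s$ counts the events $s'$ with $s-s'\in D$. Since $\int_0^TH_sY_s\,ds\le|D|\sum_{s'}\bar Y_{s'}\le CT|D|$, inequality \eqref{eq:bern} with $x=3\log T$ and a union bound prove \eqref{eq:pairs}.

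Let $J'$ be one of the intervals of $B'$. If $t\in W(B)\cap W(J')$, then $t=s+x$ for an event $s$ and a lag $x$ in $B$, and $s-s'\in J'-x$ for an event $s'$. Here $s'\ne s$, because $B\cap J'=\emptyset$. Integrating \eqref{eq:pairs} over $x\in B$ and summing over $J'$ gives
\[
|W(B)\cap W(B')|\le C|B|\,(T|B'|+n\log^2T).
\]
On $\{Y\le R\}$ the intensity is at most $CR$. Apply \eqref{eq:bern} to the indicator of the set in (b), with $x=3n\log T$. There are at most $(2T^2)^n\log T$ choices of $(B,B',R)$, and $\log T\sum_{n\ge1}(2/T)^n\to0$.

\emph{Proof of (c).} Let $t_i=4iA$ for $0\le i\le T/(4A)-1$. By the ergodic theorem for $\bar N$, with probability tending to one at least $cT$ indices satisfy $N([t_i-A,t_i])=0$. Fix $l$. Given such a past, consider the event that $N$ has exactly one point in $(t_i,t_i+3A]$, of type $l$ and lying in $(t_i+A,t_i+2A]$. Its conditional probability is at least $A\phi_l(-L_0)e^{-CA}$. By Azuma's inequality, it occurs for at least $cT$ of these indices, for every $l$, with probability tending to one.

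For such an index, no event affects the intensity on $(t_i,t_i+A]$, and only the isolated point $s$ affects it on $(s,s+A]$. For $z$ as in Assumption~\ref{ass}(ii), monotonicity gives $(\sqrt{\phi(z+y)}-\sqrt{\phi(z)})^2\ge c(1\wedge y^2)$ for all $y$. Therefore
\[
D_T(g)\ge cT\Big(1\wedge g_\nu^2+\int_\X1\wedge(g_\nu+g_h)^2\Big)\ge c_0T\rho(g).\qedhere
\]
\end{proof}

A \emph{patch of size $n\ge1$} is a direction
\[
g=\Big(\nu-\nu^0,\ \sum_{i=1}^n(p_{a_i,\theta_i}-h^0)\one_{J_i}\Big),
\]
where the $J_i$ are disjoint grid intervals and $J_i\subset a_i\in\mathcal D$. Its \emph{weight} is $w(g)=T^{-2}(|\nu|+\sum_i\|\theta_i\|_1)$. The constant $\kappa_1$ in the next lemma does not depend on the model, which is what makes the threshold in \eqref{eq:prior} universal.

\begin{lemma}\label{lem:patch}
Let $\kappa_1=6d+21$. With probability tending to one, every patch of every size $n$ satisfies
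\[
\Lambda(\pm g)\le-c_0T\rho(g)+\kappa_1n\log T+2w(g).
\]
\end{lemma}

\begin{proof}
For fixed $g$, $\exp\{(\Lambda(g)+D_T(g))/2\}$ is the likelihood ratio of the intensity $\sqrt{\lambda_t(f_0+g)\lambda_t(f_0)}$ with respect to $\lambda_t(f_0)$. Its mean is at most one, so $\P_0(\Lambda(g)+D_T(g)>2x)\le e^{-x}$.

Apply this to $\pm g$ for all patches with coefficients in $T^{-1}\mathbb Z$, with $x=(3d+10)n\log T+w(g)$. There are at most $T^{3n}$ choices of $(J_i,a_i)_{i\le n}$, and $\sum_{j\in\mathbb Z}e^{-|j|/T^3}\le3T^3$. The total failure probability is thus at most
\[
2\sum_{n\ge1}T^{-(3d+10)n}\,T^{3n}(3T^3)^{(d+2)n}=O(1/T).
\]
Rounding the coefficients of a general patch changes $\tl_t(g)$ by at most $\Gamma Y_t/T$. By Lemma~\ref{lem:event}(a), it changes $\Lambda(\pm g)$, $T\rho(g)$ and $w(g)$ by at most $C$. Lemma~\ref{lem:event}(c) completes the proof.
\end{proof}

Let $\Omega_T$ be the event on which Lemmas~\ref{lem:event} and~\ref{lem:patch} hold. Its probability tends to one uniformly in $f_0$, because the ergodic theorem was applied only to $\bar N$. The rest of the proof of Theorem~\ref{thm:main} is deterministic on $\Omega_T$.

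\begin{lemma}\label{lem:mixed}
For all $g,g'$, we have $|\Delta(g,g')|\le C\int(1\wedge|\tl_t(g)|)\,|\tl_t(g')|\,d\mu$.
\end{lemma}

\begin{proof}
Let $\psi$ be $\phi$ or $\log\phi$, and consider $|\psi(Z_t+y+y')-\psi(Z_t+y)-\psi(Z_t+y')+\psi(Z_t)|$. If $|y|\vee|y'|\le\varepsilon/2$, it is at most $L_1|y||y'|$ by Assumption~\ref{ass}(iii). Otherwise it is at most $C(|y|\wedge|y'|)\le(2C/\varepsilon)(1\wedge|y|)|y'|$.
\end{proof}

\begin{lemma}\label{lem:poly}
There is $C_d\ge1$ with the following property under (B0). Let $J$ be a subinterval of an interval of $S_T$, and let $J'\subset J$ be measurable with $|J'|\ge|J|/2$. Let $p$ be a square-integrable random polynomial of degree at most $d$, and $s(x)^2=\E(p(x)-h^0(x))^2$. Then
\[
1\wedge\sup_Js^2\le C_d\Big(\frac1{|J|}\int_{J'}1\wedge s^2+\e^2\Big).
\]
\end{lemma}

\begin{proof}
Let $p^0$ be the polynomial given by (B0). Then $P=\E(p-p^0)^2$ is a non-negative polynomial of degree at most $2d$, and $|\sqrt P-s|\le\e$ on $J$. By the Remez inequality, $P\ge c\sup_JP$ outside a subset of $J$ of measure at most $|J|/4$, with $c=c(d)\in(0,1]$. Hence $\int_{J'}1\wedge P\ge c|J|(1\wedge\sup_JP)/4$. To conclude, use $1\wedge s^2\le2(1\wedge P)+2\e^2$ and $1\wedge P\le2(1\wedge s^2)+2\e^2$.
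\end{proof}

\subsection{Global and local comparisons of the ELBO}

Write $\bar\sigma=1\wedge\sigma$ and $\bar\sigma_\nu=1\wedge\sigma_\nu$. For $Q$ in model $S$, define
\[
\mathcal E(Q)=T\bar\sigma_\nu^2+T\int_\X\bar\sigma^2+KL(Q\|\Pi_S)+|S|\log T .
\]
We call an atom \emph{fresh} if it is added as in (B2), with laws $q_{h^0(x)}$ at its nodes $x$. If its length is at most $b_T$, then by (B0) and (B1) its polynomial satisfies
\begin{equation}\label{eq:fresh}
\sup_{x\in a}\big(\E(p_{a,\theta_a}(x)-h^0(x))^2\big)^{1/2}\le(1+\Gamma)\e+\Gamma T^{-1/2}\le(1+2\Gamma)\e .
\end{equation}
Adding a fresh atom increases the divergence from the prior by at most $2(d+1)\log T$. Integrating out an atom does not increase it. Let $Q^*\in\V^{S_T}$ have $\nu\sim q_{\nu^0}$ and only fresh atoms.

\begin{lemma}\label{lem:global}
There is a constant $C_1$ such that, on $\Omega_T$, every regular $Q$ in a model $S$ with $\mathcal E(Q)>C_1T\e^2$ satisfies
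\[
\ELBO(Q^*)\ge\ELBO(Q)+3(1+|S|+|S_T|)\log T .
\]
\end{lemma}

\begin{proof}
The function $F(Q)=\ell(Q)-L_T(f_0)-KL(Q\|\Pi_S)-\kappa|S|\log T$ differs from the ELBO by a quantity independent of $(S,Q)$. Let $\|\theta\|_1$ be the $\ell_1$-norm of all coordinates, including $\nu$. By (B1) and the Donsker--Varadhan inequality,
\begin{equation}\label{eq:dv}
T^{-1}\E_Q\|\theta\|_1\le KL(Q\|\Pi_S)+(d+1)|S|+1 .
\end{equation}
Cut $\X$ at the endpoints of the atoms. Then $f-f_0$ is a patch of size at most $2|S|+K$. Each atom is used on at most $T/4$ intervals, so $2w(f-f_0)\le\|\theta\|_1/(2T)$. We combine Lemma~\ref{lem:patch}, regularity, \eqref{eq:dv}, $G_i\ge0$ and $\kappa\ge2\kappa_1+5$ to get
\[
F(Q)\le-c\,\mathcal E(Q)-3|S|\log T+C\log T .
\]

Under $Q^*$, $g=f-f_0$ is a patch of size $|S_T|$, and $(1+|S_T|)\log T\le CT\e^2$. Also $\E w(g)\le C$, and $\E\tl_t(g)^2\le C\e^2Y_t^2$ by \eqref{eq:fresh}. Since $\Lambda(g)=-\Lambda(-g)-\Delta(g,-g)$, Lemmas~\ref{lem:patch}, \ref{lem:mixed} and~\ref{lem:event}(a) give $\E\Lambda(g)\ge-CT\e^2$. The terms involving $G_i$ and the prior are also at most $CT\e^2$. Hence $F(Q^*)\ge-CT\e^2$, and the claim follows for $C_1$ large.
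\end{proof}

The next lemma is the main estimate. It bounds the effect of a modification on a set $B$ in terms of $B$ alone, up to a term that is polynomially small per interval.

\begin{lemma}\label{lem:local}
There are constants $c_1\in(0,1]$ and $C_2\ge1$ such that the following holds on $\Omega_T$. Let $Q$ be regular with $\mathcal E(Q)\le C_1T\e^2$. Let $Q'$, with error function $\sigma'$, be obtained from $Q$ by integrating out some atoms and then adding some fresh atoms. Couple $f\sim Q$ and $f'\sim Q'$ by sharing the retained blocks. Let $R$ be an integer with $1\le R\le\log T$, and let $\e\le u\le1/R$. Assume that:
\begin{itemize}
\item $h=h'$ outside a set $B$, which is the disjoint union of grid intervals $J_1,\dots,J_n$, $n\geq 1$. Each $J_i$ lies in an interval of $S_T$, and on $J_i$ each of $h,h'$ is given by a single atom or vanishes.
\item $B'$ is a union of $n'$ disjoint grid intervals, is disjoint from $B$, and $|B'|\le R^{-5}$.
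\item $\sigma_\nu\le u$, $\ \sigma\le u$ outside $B\cup B'$, $\ \sigma\le Ru$ on $B'$, and $\sigma'\le Ru$ on $B$.
\end{itemize}
Then, with $s_i'=\sup_{J_i}\sigma'$,
\[
\ell(Q')-\ell(Q)\ge c_1T\int_B\bar\sigma^2-(2\kappa_1+1)n\log T-C_2T\sum_{i=1}^n|J_i|(u^2+s_i'^2)-C_2R^5u\,v_T(n+n').
\]
\end{lemma}

\begin{proof}
Put $g=(0,(h-h^0)\one_B)$, $g'=(0,(h'-h^0)\one_B)$ and $g^c=(\nu-\nu^0,(h-h^0)\one_{\X\setminus B})$. By the definition of $\Delta$,
\begin{equation}\label{eq:identity}
L_T(f')-L_T(f)=-\Lambda(g)-\Lambda(-g')-\Delta(g',-g')+\Delta(g',g^c)-\Delta(g,g^c).
\end{equation}
Both $g$ and $g'$ are patches of size $n$. By \eqref{eq:dv} and $\mathcal E(Q)=o(T)$, every block has expected $\ell_1$-norm at most $T^2$, so both expected weights are at most $n+1$. Lemma~\ref{lem:patch} and regularity give
\begin{equation}\label{eq:gain}
\E[-\Lambda(g)-\Lambda(-g')]\ge c_0c_VT\int_B\bar\sigma^2-(2\kappa_1+1)n\log T .
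\end{equation}

Let $\|\cdot\|$ be the $L_2$-norm under the coupling, and put
\[
U_t=1\wedge\|\tl_t(g)\|,\qquad U'_t=\|\tl_t(g')\|,\qquad V_t=\|\tl_t(g^c)\| .
\]
Outside $W(B)$ we have $U_t=U_t'=0$ and $Q_t=Q'_t$. On $W(B)$ we have $G_i(Q_t')-G_i(Q_t)\le C_G(U_t'+V_t)^2$. By Lemma~\ref{lem:mixed} and the Cauchy--Schwarz inequality, the terms involving $G_i$ and the expected $\Delta$ terms of \eqref{eq:identity} together cost at most
\begin{equation}\label{eq:cost}
C\int_{W(B)}\big(U_t'^2+V_t^2+U_tV_t\big)\,d\mu .
\end{equation}
We bound the three integrals in turn. The pointwise bounds on $U_t,U_t',V_t$ all come from Minkowski's inequality.

First, $U_t'^2\le Y_t^2\sum_is_i'^2\one_{W(J_i)}(t)$. Lemma~\ref{lem:event}(a) gives
\begin{equation}\label{eq:c1}
\int U_t'^2d\mu\le CT\sum_i|J_i|s_i'^2+CR^2u^2v_Tn .
\end{equation}

Secondly, $V_t\le RuY_t$ for all $t$, and $V_t\le uY_t$ outside $W(B')$. Hence $V_t^2\le u^2Y_t^4$ unless $t\in W(B')$ and $Y_t\le R$, in which case $V_t^2\le R^4u^2$. By Lemma~\ref{lem:event}(a),(b) and $R^5|B'|\le1$,
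\begin{equation}\label{eq:c2}
\begin{split}
\int_{W(B)}V_t^2d\mu&\le Cu^2(T|B|+nv_T)+CR^5u^2\big(T|B||B'|+(n+n')v_T\big)\\
&\le Cu^2T|B|+CR^5u^2v_T(n+n').
\end{split}
\end{equation}

Thirdly, let $\bar s_i=\sup_{J_i}\bar\sigma$, so that $U_t\le Y_t\max_i\bar s_i\one_{W(J_i)}(t)$. Call $J_i$ short if $T|J_i|<v_T$, and long otherwise. By Lemma~\ref{lem:event}(a), the short intervals contribute to $\int U_tV_t\,d\mu$ at most
\begin{equation}\label{eq:c3}
Ru\sum_{J_i\text{ short}}\int_{W(J_i)}Y_t^2d\mu\le CRu\,v_Tn .
\end{equation}
For any $\zeta\in(0,1]$, Lemmas~\ref{lem:event}(a) and~\ref{lem:poly} show that the long intervals contribute at most
\begin{equation}\label{eq:c4}
\zeta\sum_{J_i\text{ long}}\bar s_i^2\int_{W(J_i)}Y_t^2d\mu+\frac1\zeta\int_{W(B)}V_t^2d\mu
\le C\zeta T\Big(\int_B\bar\sigma^2+|B|\e^2\Big)+\frac1\zeta\int_{W(B)}V_t^2d\mu .
\end{equation}
Choose the constant $\zeta$ so small that the resulting multiple of $T\int_B\bar\sigma^2$ in \eqref{eq:cost} is at most half of the one in \eqref{eq:gain}. Combining \eqref{eq:gain}--\eqref{eq:c4} and using $\e\le u\le1$ proves the lemma.
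\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proposition}\label{prop:repair}
Under (B0)--(B2), there is a constant $M_*$ such that the following holds on $\Omega_T$. For every $S$ and every regular $Q\in\V^S$ with $\err(Q)>M_*\e$, there are $S'$ and $Q'\in\V^{S'}$ with
\begin{equation}\label{eq:repair}
\ELBO(Q')\ge\ELBO(Q)+3(1+|S\triangle S'|)\log T .
\end{equation}
If $S=S_T$, one can take $S'=S_T$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:global}, we may assume $\mathcal E(Q)\le C_1T\e^2$. We fix, in this order,
\begin{gather*}
c_2=\min\{A,1/(2C_2)\},\qquad M_1=2\kappa/c_1,\qquad R=\lceil C_d(2M_1/c_2+1)\rceil,\\
M_0=\max\{1+2\Gamma,(C_1R^5)^{1/2}\},
\end{gather*}
and an integer $i_*>1/\gamma$. Define the levels $u_i=R^iM_0\e$, and put $M_*=R^{i_*+1}M_0$. For large $T$ we have $u_{i_*+1}<1$ and $\sigma_\nu\le u_0$.

\medskip\noindent\emph{Step 1: the repair at a level $u\in\{u_0,\dots,u_{i_*}\}$.}
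Let $b$ be the dyadic length with
\[
\tfrac12c_2\log T<Tbu^2\le c_2\log T .
\]
It exists and satisfies $A2^{-j_T}\le b\le b_T$ for large $T$. Call the dyadic intervals of length $b$ \emph{cells}. For a cell $I$, let $n_I$ be the number of atoms strictly contained in $I$, and let $e_I=T\int_I\bar\sigma^2$. We apply one of three rules to each cell.
\begin{itemize}
\item \emph{Replace.} If $n_I\ge2$ or $e_I>M_1\log T$, integrate out all atoms contained in $I$, including $I$ itself if it is an atom. Then add $I$ as a fresh atom.
\item \emph{Delete.} Otherwise, if $n_I=1$ and the inner atom has length at most $b/R$, integrate out that atom.
\item \emph{Keep.} In all other cases, do nothing.
\end{itemize}
The result $Q'$ belongs to $\V^{S'}$ for the new model $S'$, by (B2). Cells of the first two kinds are called \emph{modified}. Let $B$ be the union of the replaced cells and of the deleted atoms. Then $h=h'$ outside $B$.

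Let $I$ be a cell that is not replaced. Let $p$ be the polynomial of the smallest atom containing $I$, or $p=0$ if there is none. Since $n_I\le1$, we have $h=p$ on at least half of $I$. By Lemma~\ref{lem:poly} and $Ru^2<1$,
\[
\sup_{x\in I}\E(p(x)-h^0(x))^2\le C_d\Big(\frac{M_1\log T}{Tb}+\e^2\Big)\le Ru^2 .
\]
If $I$ is kept and has an inner atom $a$, then $|a|>b/R$, and the same lemma on $a$ gives $\sup_a\sigma^2\le R^2u^2$. Together with \eqref{eq:fresh}, this yields
\begin{equation}\label{eq:levels}
\sigma\le Ru\ \text{ outside }B,\qquad\sigma'^2\le Ru^2\ \text{ on deleted atoms},\qquad\sigma'\le u\ \text{ on replaced cells}.
\end{equation}

A modified cell strictly contains an atom or has $e_I>\log T$. There are therefore at most $\mathcal E(Q)/\log T$ modified cells, and their total length is at most
\begin{equation}\label{eq:length}
b\,\mathcal E(Q)/\log T\le C_1\e^2/u^2\le R^{-5}.
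\end{equation}

\medskip\noindent\emph{Step 2: the choice of the level.}
Let $m_i$ be the number of modified cells at level $u_i$. If $m_i=0$, then \eqref{eq:levels} gives $\err(Q)\le Ru_i\le M_*\e$, which is excluded. So $1\le m_i\le T$ for all $0\le i\le i_*$. Hence some $i\in\{1,\dots,i_*\}$ satisfies
\[
m_{i-1}\le T^{1/i_*}m_i .
\]
We perform the repair at this single level $u=u_i$.

Cut each replaced cell at the endpoints of its inner atoms. This gives at most $2n_I+1$ intervals, and each deleted atom gives one more. Let $n\ge m_i$ be the total number of these intervals. Let $B'$ be the union of the cells modified at level $u_{i-1}$, with $B$ removed. It consists of $n'\le m_{i-1}+n$ grid intervals, and $|B'|\le R^{-5}$ by \eqref{eq:length}. By \eqref{eq:levels} at level $u_{i-1}$, we have $\sigma\le Ru_{i-1}=u$ outside $B\cup B'$. The other hypotheses of Lemma~\ref{lem:local} follow from \eqref{eq:levels} at level $u$. Since $1/i_*<\gamma$, the last term in that lemma satisfies
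\[
C_2R^5u\,v_T(n+n')\le3C_2R^5M_*T^{1/i_*-\gamma}v_T\,n\le n\log T
\]
for large $T$. With $\kappa_2=2\kappa_1+2=12d+44$, we obtain
\begin{equation}\label{eq:net}
\ell(Q')-\ell(Q)\ge c_1T\int_B\bar\sigma^2-\kappa_2n\log T-C_2T\sum_{j=1}^n|J_j|(u^2+s_j'^2).
\end{equation}

\medskip\noindent\emph{Step 3: the gain per cell.}
By \eqref{eq:levels}, each modified cell contributes at most $2C_2Tbu^2\le\log T$ to the last term of \eqref{eq:net}. For a deleted atom, this uses that its length is at most $b/R$. We now add the changes in the divergence and in $\log\pi(S)$. In units of $\log T$, a replaced cell increases the ELBO by at least
\[
\frac{c_1e_I}{\log T}+\kappa(n_I-1)-\kappa_2(2n_I+1)-(2d+3).
\]
This is at least $3(n_I+2)$, for the following reasons.
\begin{itemize}
\item If $n_I\ge2$, then $2n_I+1\le5(n_I-1)$ and $3(n_I+2)\le12(n_I-1)$, while $\kappa\ge62d+235=5\kappa_2+2d+15$.
\item If $n_I\le1$, then $c_1e_I/\log T>2\kappa$, while $\kappa\ge38d+144=3\kappa_2+2d+12$.
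\end{itemize}
A cell with a deletion gains at least $\kappa-\kappa_2-1\ge9=3(n_I+2)$. Each modified cell contributes at most $n_I+1$ elements to $S\triangle S'$, and there is at least one such cell. Summing over the modified cells proves \eqref{eq:repair}.

\medskip\noindent\emph{Step 4: staying in the model $S_T$.}
If $S=S_T$, take the atoms of $S_T$ as cells at every level. Replace $I$ when $e_I>M_1Tb_Tu^2$, and keep it otherwise. Then $S'=S_T$. Here $M_1\ge1$ is a new constant, $R=\lceil C_d(M_1+1)\rceil$, and $M_0$, $M_*$ are defined from $R$ as before. Lemma~\ref{lem:poly} gives \eqref{eq:levels}. The modified cells have total length at most $\int\bar\sigma^2/u^2\le R^{-5}$. So Step 2 applies unchanged. By \eqref{eq:net}, each modified cell increases the ELBO by at least
\[
(c_1M_1-2C_2)Tb_Tu^2-(\kappa_2+2d+2)\log T .
\]
Since $Tb_Tu^2\ge\min(A,1/2)\log T$, this exceeds $3\log T$ if $M_1$ is large. Finally, we keep the larger of the two values of $M_*$.
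\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\Omega_T$. Suppose that $\err(\hat Q_S)>M_*\e$. By (B3), Proposition~\ref{prop:repair} and the optimality of $\hat Q_{S'}$, there is $S'$ with $\hat\gamma_S\le T^{-3(1+|S\triangle S'|)}\hat\gamma_{S'}$. So $S$ is not $\hat S$. It is not $S_T$ either, because one could then take $S'=S$. The total weight of such models is at most
\begin{equation}\label{eq:sum}
\sum_{S'}\hat\gamma_{S'}\sum_ST^{-3(1+|S\triangle S'|)}=T^{-3}(1+T^{-3})^{|\mathcal D|}\le2T^{-3}.
\end{equation}
This proves \eqref{eq:main-a} for $\hat Q_{MS}$, $\hat Q_{AV}$ and $\hat Q_{S_T}$.

Now assume (B4). Let $H$ be one of the events $\{\pm(\nu-\nu^0)>M_*\e\}$ or $\{\pm(h(x)-h^0(x))>M_*\e\}$. Within each model, $H$ is empty, the whole space, or a half-space involving one block. If $\hat Q_S(H)>0$, then $\hat Q_S(\cdot|H)$ is a regular element of $\V^S$ whose error exceeds $M_*\e$. Proposition~\ref{prop:repair} and (B4) give a model $S'$ with
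\[
\hat\gamma_S\,\hat Q_S(H)\le T^{-3(1+|S\triangle S'|)}\hat\gamma_{S'} .
\]
For $S=\hat S$ or $S=S_T$, this implies $\hat Q_S(H)\le T^{-3}$. Summing as in \eqref{eq:sum} gives $\hat Q_{AV}(H)\le2T^{-3}$.

Take a union bound over $\nu$ and over the at most $(d+1)T/4$ nodes of the finest dyadic intervals. With $\hat Q$-probability at least $1-1/T$, all the corresponding errors are at most $M_*\e$. On each finest interval, $h$ is a polynomial and $h^0$ is within $\e$ of a polynomial. Interpolation at the nodes then gives
\begin{equation}\label{eq:nodes}
\|f-f_0\|_\infty\le\Gamma(M_*+1)\e+\e ,
\end{equation}
which proves \eqref{eq:main-b}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

For uniform slabs, let $q_y$ be uniform on $[y-T^{-1/2},y+T^{-1/2}]$, so that $KL(q_y\|\varpi)\le\frac12\log T+C$. For Gaussian slabs, let $q_y=\mathcal N(y,1/T)$, so that $KL(q_y\|\varpi)\le\frac32\log T+C$. In both cases $\int e^{|x|/T}d\varpi\le2e^{1/8+o(1)}<e$. So (B1) holds. Condition (B2) is immediate for every family listed; in case (3), $\V^S$ is unrestricted and the ELBO is that of Lemma~\ref{lem:aug}.

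In cases (1) and (2), the errors $Z$ are bounded by a constant under any law absolutely continuous with respect to $\Pi_S$. All such laws are therefore regular. By the Gibbs variational formula,
\[
\ELBO(Q)=\ELBO(\hat Q_S)-KL(Q\|\hat Q_S).
\]
This holds for all $Q$ in case (1). In case (2), it holds for all product laws that differ from $\hat Q_S$ in one factor, since each factor of $\hat Q_S$ is optimal given the others. As $KL(\hat Q_S(\cdot|H)\|\hat Q_S)=-\log\hat Q_S(H)$, condition (B4) follows.

In case (3), the ELBO inequality of (B4) follows from Lemma~\ref{lem:aug}. A Gaussian law and its restriction to a half-space are log-concave. Under a log-concave law, every affine function $Z$ satisfies $\E Z^4\le C(\E Z^2)^2$ with a universal $C$, by Borell's lemma. The Paley--Zygmund inequality shows that $Z^2\ge\E Z^2/2$ with probability at least $1/(4C)$. These laws are therefore regular, with $c_V=1/(8C)$.

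The same argument gives (B3) for the Gaussian families. If $\hat Q_S$ is Gaussian and $\err(\hat Q_S)\le M\e$, then the error in $\nu$, or at any given node, exceeds $M\e(1+\sqrt{6\log T})$ with probability at most $2T^{-3}$. We conclude by \eqref{eq:main-a}, a union bound and interpolation as in \eqref{eq:nodes}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

For $f_0\in\mathcal C_\beta$, the process is dominated by a Poisson process with rates $\phi_l(1)$. This holds both for the stationary process and for the process started from an empty past. In both cases, since $\phi$ and $\log\phi$ are Lipschitz,
\begin{equation}\label{eq:kl}
\begin{split}
-\E_0\Lambda(g)&=\E_0\int_0^T\!\!\int_0^{\tl_t(g)}(\log\phi)'(Z_t+y)\big(\phi(Z_t+y)-\phi(Z_t)\big)\,dy\,dt\\
&\le C\,\E_0\int_0^T\tl_t(g)^2dt\le CT(g_\nu^2+\|g_h\|_2^2).
\end{split}
\end{equation}
Fix a smooth non-zero function $\psi\ge0$ with compact support in $(0,1)$. We scale it so that $\tau^\beta\psi(\cdot/\tau-i)\in\mathcal H(\beta,L_0)$ for all $\tau\le1$ and all $i$.

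\emph{Proof of (i).} Let $\tau=r_T^{1/\beta}$ and $c'\in(0,1]$. For $0\le i<\lfloor A/\tau\rfloor$, let $f^{(i)}\in\mathcal C_\beta$ have $h_{11}=-c'\tau^\beta\psi(\cdot/\tau-i)$ and no other interaction. These parameters are at mutual distance $c'\|\psi\|_\infty r_T$.

Under each of them, the event $\{N([-A,0])=0\}$ has probability at least $p_0=\exp(-A\sum_l\phi_l(1))$. Given this event, the process starts from an empty past. By \eqref{eq:kl}, the pairwise divergences of these conditional laws are at most $Cc'^2T\tau^{2\beta+1}=Cc'^2\log T$. The logarithm of the number of hypotheses is equivalent to $\log T/(2\beta+1)$. For small $c'$, Fano's inequality shows that every estimator has error at least $c'\|\psi\|_\infty r_T/2$ with conditional probability at least $1/2$ under some $f^{(i)}$. The unconditional probability is then at least $p_0/2$.

\emph{Proof of (ii).} Define $\tau$ by $\tau^\beta\|\psi\|_\infty=3\delta_T$, so that $T\tau^{2\beta+2}\to0$. Take $\nu^0=1$ and $h^0=-\tau^\beta\psi(\cdot/\tau)$. If $J\le A/\tau$, then $h$ is constant on $(0,\tau]$, and so $\|h-h^0\|_\infty\ge3\delta_T/2$. It is therefore enough to show that $\E_0\hat Q(J>A/\tau)\to0$.

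Let $\Pi$ be the prior, and let $Q^\circ=\mathcal N(1,1/T)\otimes\mathcal N(0,1/T)$ in the model $J=1$. Since $G_i\ge0$, each of the three posteriors satisfies
\[
\E_{\hat Q}L_T(f)-KL(\hat Q\|\Pi)\ge\ELBO(Q^\circ),
\]
where $G_i=0$ for the exact posterior. Choose $c>0$ with $\int e^{cJ}d\Pi<\infty$. By the Donsker--Varadhan inequality,
\[
c\,\E_{\hat Q}J\le\log\int e^{cJ+\Lambda(f-f_0)}d\Pi+L_T(f_0)-\ELBO(Q^\circ).
\]
The first term on the right has expectation at most $C$, by Jensen's inequality and $\E_0e^{\Lambda}\le1$. Under $Q^\circ$ the variance of $\tl_t(f)$ is at most $Y_t^2/T$, and the divergence from the prior is at most $C\log T$. By \eqref{eq:kl}, the remaining terms thus have expectation at most $C(\log T+T\tau^{2\beta+1})$. Markov's inequality gives
\[
\E_0\hat Q(J>A/\tau)\le C(\tau\log T+T\tau^{2\beta+2})\to0 .
\]
This completes the proof. \qed

\end{document}
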